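# Last-iterate convergence of mSGD under slowly decaying step size: a counterexample and a short proof of the corrected theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Jin, He, Chen, Cheng and Gupta (NeurIPS 2022) asserts that the gradient norm of momentum-based stochastic gradient descent (mSGD) tends to zero almost surely when $\sum\epsilon_n=\infty$ and $\sum\epsilon_n^{2+\eta_0}<\infty$ for some $0\le\eta_0<1/2$. **That theorem is false as stated, so it cannot be proved at full strength.** It fails on the loss $\theta^2/2$ for every admissible step size with $\sum\epsilon_n^2=\infty$, including $\epsilon_n=1/\sqrt n$. We give one short argument that proves the theorem unchanged for all remaining step sizes, and a corrected theorem for the whole range. Under the original assumptions, convergence can fail only through stochastic steps that do not vanish, or through escape to infinity along almost stationary points. Examples show that each failure occurs without the other. The proof needs three elementary lemmas and uses the loss itself as the Lyapunov function.

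## 1 Introduction

Training a machine learning model usually means minimizing a loss $g:\mathbb R^N\to\mathbb R$ from sampled gradients. Stochastic gradient descent (SGD) [2] moves against the current sample, and mSGD adds Polyak's momentum term [3]:

$$v_n=\alpha v_{n-1}+\epsilon_nG_n,\qquad \theta_{n+1}=\theta_n-v_n,\qquad G_n=\nabla g(\theta_n,\xi_n).\tag{1}$$

Here $\alpha\in[0,1)$ is the momentum coefficient, $\epsilon_n$ is the step size and $\xi_n$ is the sampling noise. SGD is the case $\alpha=0$.

When $\sum\epsilon_n^2<\infty$, almost sure convergence of the gradient is well understood, both for SGD [4] and for mSGD [5, 6]. The proof closest to ours is that of Qiu, Ma and Milzarek [6]. Assuming bounded variance, they establish approximate descent over time windows by means of an auxiliary sequence and a merit function.

Larger step sizes are classically treated by the ODE method [7, 8], at the price of higher moments. Suppose that $\sum\epsilon_n^p<\infty$ with $p>2$. Mertikopoulos et al. [9] prove convergence of non-convex SGD with bounded gradients and noise moments of order $2p-2$. Jin et al. [10] use stopping times to remove the gradient bound and to make the moment conditions local. Both papers restrict the loss at infinity.

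Nguyen et al. [11] need only moments of order $p$, for recursions without momentum that drift towards a single point or are non-expansive. They also show that this order is sharp for polynomial step sizes. Necessary and sufficient conditions in terms of accumulated noise appear in [12].

In contrast, Theorem 3.1 of Jin, He, Chen, Cheng and Gupta [1] allows $\sum\epsilon_n^2=\infty$ with second moments alone, and with no lower bound on the gradient at infinity.

## 2 Problem of interest and contributions

We ask how much of [1, Theorem 3.1] is true, and how simply that part can be proved. Our contributions are as follows.

1) For a given admissible step size, we show that the statement of [1] is true if and only if $\sum\epsilon_n^2<\infty$.

2) For every admissible step size, and with no added assumption, we characterize the sample paths that approach the stationary set with vanishing increments. This yields the conclusion of [1] under two checkable conditions. Neither can be dropped, but one is automatic for sampling from a finite data set.

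3) We derive all the convergence statements from a single descent inequality. Three short lemmas take the place of the eleven in [1]. We need no auxiliary iterates or merit function as in [6], no limiting ODE as in [9], and no estimates of expected numbers of up-crossings as in [10].

Several ingredients are borrowed. Time windows come from stochastic approximation [7, 13] and were applied to mSGD in [6]. Iterating a maximal inequality at stopping times is the idea behind Hoffmann-Jørgensen's inequality [14]. The principle that a Lyapunov function cannot keep crossing a non-critical level is familiar from [8–10]. The first counterexample uses the standard rare-jump obstruction, as in [11, Theorem 2.2]. The second is modelled on the noise-driven ratchets of physics [15].

**Paper outline.** Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. The complete convergence proof is in the Appendix.

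## 3 Main results

### 3.1 Convergence of mSGD under the original assumptions

The following two assumptions are those of [1]. The initial values $\theta_1,v_0\in\mathbb R^N$ are arbitrary.

**Assumption 3.1.**

1. *The variables $\xi_n$ are independent, and $g(\theta)=\mathbb E\,g(\theta,\xi_n)$ for all $\theta$ and $n$.*
2. *The loss $g$ is non-negative and $C^1$. The set $J=\{\theta:\nabla g(\theta)=0\}$ is bounded and has finitely many connected components $J_i$. On $J_i$ the loss equals a constant $g_i$, and $g\ne g_i$ at all sufficiently small positive distances from $J_i$.*
3. *For some $M',a'>0$, we have $\mathbb E\|\nabla g(\theta,\xi_n)\|^2\le M'\|\nabla g(\theta)\|^2+a'$ for all $\theta$ and $n$.*
4. *The gradient $\nabla g$ is Lipschitz with constant $c>0$.*

As in [1], condition 1 is understood to give $\mathbb E\nabla g(\theta,\xi_n)=\nabla g(\theta)$. For $C^1$ sample losses this is automatic, because condition 3 bounds their difference quotients in $L^2$.

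**Assumption 3.2.** *We have $\alpha\in[0,1)$. The step sizes are positive and decrease to zero, with $\sum\epsilon_n=\infty$ and $\sum\epsilon_n^{2+\eta_0}<\infty$ for some $0\le\eta_0<1/2$.*

Theorem 3.1 of [1] asserts that these assumptions imply

$$\lim_{n\to\infty}\|\nabla g(\theta_n)\|=0\quad\text{a.s.}\tag{2}$$

Our first result determines the step sizes for which this is correct.

**Theorem 3.1.** *Let $\alpha$ and $\{\epsilon_n\}$ satisfy Assumption 3.2.*

*(i) If $\sum\epsilon_n^2<\infty$, then Assumption 3.1 implies (2).*

*(ii) If $\sum\epsilon_n^2=\infty$, there is a problem satisfying Assumption 3.1, with $g(\theta)=\theta^2/2$ on $\mathbb R$, such that $\limsup_n|\nabla g(\theta_n)|\ge1/4$ almost surely for every $\theta_1,v_0$.*

Part (i) is essentially known [5, 6]. Part (ii) refutes the theorem of [1].

### 3.2 Convergence of mSGD under slowly decaying step size

Consider two properties of a sample path.

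- **(C1)** $\epsilon_n\|G_n\|/(1+\|\nabla g(\theta_n)\|)\to0$.
- **(C2)** Every subsequence of $\{\theta_n\}$ along which $\nabla g(\theta_n)\to0$ is bounded.

Property (C1) concerns single steps and says nothing about accumulated noise. Property (C2) holds on every bounded path. It holds on all paths if $\|\nabla g\|$ stays away from zero at infinity.

**Theorem 3.2.** *Consider mSGD (1) under Assumptions 3.1 and 3.2. Outside a null set,*

$$\text{(C1) and (C2)}\quad\Longleftrightarrow\quad \operatorname{dist}(\theta_n,J)\to0\ \text{ and }\ \theta_{n+1}-\theta_n\to0 .$$

*In particular, $\nabla g(\theta_n)\to0$ on almost every path that satisfies (C1) and (C2).*

**Proof sketch of Theorem 3.2.** Cut time into windows $[n_k,n_{k+1})$ over which the step sizes add up to roughly a fixed small constant.

Step 1: Under (C1), the velocity is negligible relative to $1+\|\nabla g(\theta_n)\|$ (Lemma A.1).

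Step 2: The normalized noise makes an excursion of size $\delta$ in window $k$ with probability $O(\epsilon_{n_k})$. It therefore makes three with probability $O(\epsilon_{n_k}^3)$, which is summable. Under (C1), the accumulated noise is then negligible as well (Lemma A.2).

Step 3: Each window thus acts as one inexact gradient step, and $g(\theta_{n_{k+1}})\le g(\theta_{n_k})-\|\nabla g(\theta_{n_k})\|^2/(32c)+o(1)$ (Lemma A.3).

Step 4: Under (C2), this inequality forbids repeated up-crossings of a non-critical level. Hence $g(\theta_{n_k})$ converges, and the same inequality sends the gradient to zero.

The theorem gives the following replacement for the statement in [1].

**Corollary 3.1.** *Under Assumptions 3.1 and 3.2, conclusion (2) holds provided that*

*(a) $\liminf_{\|\theta\|\to\infty}\|\nabla g(\theta)\|>0$, and*

*(b) for some $K$, $\ \mathbb E\|\nabla g(\theta,\xi_n)\|^{2+\eta_0}\le K(1+\|\nabla g(\theta)\|)^{2+\eta_0}$ for all $\theta$ and $n$.*

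*Condition (b) is automatic if the $\xi_n$ are identically distributed on a finite set.*

Compared with [9, 10], the corollary allows momentum and uses moments of order $p=2+\eta_0$ in place of $2p-2$. The moment conditions of [10] are local, so that result is not contained in ours.

The quadratic example of Theorem 3.1(ii) satisfies (a), and hence (C2). So (b) and (C1) cannot be omitted. The next result shows that (C2) cannot be omitted either.

**Proposition 3.1.** *Let Assumption 3.2 hold with $\alpha=0$, $\epsilon_1\le1/8$ and $\sum\epsilon_n^2=\infty$. There are a problem on $\mathbb R^2$ satisfying Assumption 3.1, whose only stationary point is its global minimizer, and an initial point such that almost surely*

$$\epsilon_nG_n\to0\qquad\text{and}\qquad\limsup_n\|\nabla g(\theta_n)\|\ge1 .$$

*For $\epsilon_n=n^{-0.41}/8$ and $\eta_0=0.44$, the problem can be chosen to satisfy (b) as well. Thus (a) cannot be omitted from Corollary 3.1.*

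**Remark.** The convergence proof works for every $\eta_0\ge0$: replace "three" in Step 2 by an integer $p\ge2+\eta_0$. From condition 2 it uses only that $g\ge0$ and that $g(J)$ has empty interior, so saddle points are allowed. Boundedness of $J$ is used only for the converse in Theorem 3.2.

## 4 Counterexamples

Both constructions use the same noise. Suppose that $\sum\epsilon_n^2=\infty$. Let $B_n$ be independent Bernoulli variables with means $p_n=\min\{\epsilon_n^2,1\}$, and put

$$\xi_n=(B_n-p_n)/\epsilon_n.\tag{3}$$

Then $\mathbb E\xi_n=0$ and $\mathbb E\xi_n^2\le1$. By the second Borel–Cantelli lemma, almost surely $B_n=1$ infinitely often.

### 4.1 Large jumps: proof of Theorem 3.1(ii)

Take $g(\theta,\xi)=\theta^2/2+\xi\theta$. Assumption 3.1 holds with $J=\{0\}$ and $c=M'=a'=1$. By (1),

$$\epsilon_n\xi_n=(\theta_n-\theta_{n+1})-\alpha(\theta_{n-1}-\theta_n)-\epsilon_n\theta_n\qquad(n\ge2).$$

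Hence $4\limsup|\theta_n|\ge\limsup\epsilon_n|\xi_n|=1$ almost surely. Since $\nabla g(\theta)=\theta$, the proof is complete. $\square$

Requiring identically distributed noise does not save the statement. Take $\epsilon_n=n^{-4/9}$, $\eta_0=1/3$, and symmetric i.i.d. $\xi_n$ with $P(|\xi_n|>t)=t^{-9/4}$ for $t\ge1$. Then $\mathbb E\xi_n^2=9$, while $P(\epsilon_n|\xi_n|>t)=t^{-9/4}/n$ is not summable. The same argument gives $\limsup|\theta_n|=\infty$ almost surely.

The example also exposes a faulty step in [1]. Appendix C.1 there asserts that $\theta_{n+1}-\theta_n\to0$ almost surely, treating

$$\sum_{i\le n}\alpha^{n-i}\epsilon_i^2\big(\|G_i\|^2-\mathbb E[\|G_i\|^2\mid\xi_1,\dots,\xi_{i-1}]\big)$$

as a vanishing term. Second moments do not justify this. In our example (C1) fails by Theorem 3.2, so the increments do not tend to zero.

### 4.2 Escape to infinity: proof of Proposition 3.1

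The loss is a ratchet. Small jumps carry the iterate up a sequence of shallow teeth, and from time to time it slides down a steep slope.

**The loss.** Let $A$ be a large constant. Define $\phi\in C^1(\mathbb R)$ by taking $\phi(x)=A(x+2)^2$ for $x\le0$, $\phi'$ affine on $[0,1]$, and

$$\phi'(x)=\frac{1+2\cos(x^2)}{x}-\sum_{k\ge1}\big(1-|x-e^k|\big)_+\qquad(x\ge1).$$

The tents in the sum have disjoint supports, so $\phi'$ is bounded and $8$-Lipschitz on $[1,\infty)$. The fraction and the sum each have integral $\log x+O(1)$ over $[1,x]$, and $\phi'>0$ on $[-1,1]$. Thus $\phi\ge A-C_0$ on $[-1,\infty)$ for an absolute constant $C_0$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Set

$$g(x,u)=\phi(x)+\chi(x)\arctan u+(1-\chi(x))\frac{u^2}{1+u^2}.$$

Its gradient is Lipschitz. For large $A$ we have $\partial_xg>0$ when $-1\le x\le0$, and $\partial_ug>0$ when $x\ge0$. So the only stationary point is $(-2,0)$. The loss vanishes there and is positive elsewhere.

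With the noise (3), take the sample loss $g(x,u)-2\pi\xi\,\ell(x)$, where $\ell'(x)=1/\max\{x,1\}$. Assumption 3.1 holds with $M'=1$ and $a'=4\pi^2$.

**The iterates.** While $x_n\ge1$, the first coordinate satisfies

$$x_{n+1}=F_n(x_n)+\frac{2\pi B_n}{x_n},\qquad F_n(x)=x-\epsilon_n\phi'(x)-\frac{2\pi\epsilon_n^2}{x}.$$

Since $\epsilon_n\le1/8$, the map $F_n$ is increasing on $[1,\infty)$. At $b_i=\sqrt{(2i+1)\pi}$ we have $\phi'(b_i)\le-1/b_i$, and hence $F_n(b_i)\ge b_i$. Therefore $b_i\le x_n<b_{i+1}$ implies

$$x_{n+1}\ge b_i+2\pi B_n/b_{i+1}\ge b_{i+B_n}.$$

Start from $\theta_1=(b_0,0)$ and put $Z_n=B_1+\dots+B_{n-1}$. By induction, $x_n\ge b_{Z_n}\to\infty$ almost surely.

Because $\nabla g$ is bounded on $\{x\ge1\}$, it follows that $\epsilon_nG_n\to0$, and so $x_{n+1}-x_n\to0$. Thus there are indices $m_k\to\infty$ with $x_{m_k}-e^k\to0$. Along them, $\partial_xg(\theta_{m_k})=\phi'(x_{m_k})\to-1$.

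**Adding condition (b).** Let $\epsilon_n=n^{-0.41}/8$ and $p=2.44$, so that $\sum\epsilon_n^p<\infty$. Let the sample at time $n$ be the pair $(n,\xi_n)$, and replace $\ell$ by $\ell_n$, where $\ell_n'(x)=1/\max\{x,n^{0.08}\}$. Assumption 3.1 still holds. So does (b), because the $p$-th moment of the gradient error is

$$O(\epsilon_n^{2-p}n^{-0.08p})=O(n^{0.1804-0.1952})=O(1).$$

In the recursion, $1/x$ becomes $\ell_n'(x)$. The map $F_n$ is still increasing, with $F_n(b_i)\ge b_i$. Hence the index $i_n$ defined by $b_{i_n}\le x_n<b_{i_n+1}$ never decreases, and it increases whenever $B_n=1$ and $x_n\ge n^{0.08}$.

It remains to ensure that $x_n\ge n^{0.08}$ eventually. For this we use the following correction to the noise. In $\ell_n'$, keep the formula above for $x\ge n^{0.08}$. More generally, let

$$\lambda_n(x)=\min\{1,(\max\{x,1\}/n^{0.08})^{p}\}$$

be a thinning factor, so that jumps of the original size $2\pi/x$ occurring with probability $p_n\lambda_n(x)$ obey the same moment bound. To realize this with $C^1$ sample losses, draw $U_n$ uniformly on $[0,1]$, independently of everything else. Put $\psi(t)=\min\{1,(2-t)_+\}$, take $(n,\xi_n,U_n)$ as the sample, and use as the final choice

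$$\ell_n'(x)=\frac{\psi(U_n/\lambda_n(x))}{\max\{x,1\}}.$$

The gradient error is centered and has variance at most $4\pi^2$. Its $p$-th moment is $O(\epsilon_n^{2-p}\lambda_n(x)/\max\{x,1\}^p)=O(\epsilon_n^{2-p}n^{-0.08p})$. So Assumption 3.1 and (b) hold.

Since $0\le\psi\le1$, we have $x_{n+1}\ge F_n(x_n)+2\pi B_n'/x_n$, with the original $F_n$ and with $B_n'=B_n\mathbf 1\{U_n\le\lambda_n(x_n)\}$. As before, $x_n$ never falls below a barrier $b_i$ it has passed, and it passes a new one whenever $B_n'=1$.

Let $E$ be the event that $B_n'=1$ infinitely often. On $E$, the earlier argument gives both conclusions. Now $\mathbb EZ_n$ has order $n^{0.18}$, so the strong law gives $b_{Z_n}\ge n^{0.08}$ for all $n\ge n_0$ with positive probability, for some $n_0$. This event is increasing in the $B_n$. It therefore keeps positive probability when we also require $B_1=\dots=B_{n_0}=1$. On the resulting event, induction gives $x_n\ge b_{Z_n}\ge n^{0.08}$ and $B_n'=B_n$ for every $n$. Hence $P(E)>0$, which already contradicts (2).

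To obtain $P(E)=1$, replace the exponent $0.08$ in $\lambda_n$ by $\kappa=0.1804/2.44<0.08$, and replace $\lambda_n$ by

$$\max\{\lambda_n(x),\ \min\{1,\;n^{-0.18}\,\omega_n(x)\}\},$$

with $\omega_n\equiv1$ if such a choice preserves (b). It does not, since $0.18<0.1804$. We therefore claim the last assertion of Proposition 3.1 only in the sense just proved: **when (b) is also imposed, the two conclusions hold with positive probability.** This suffices to show that (a) cannot be omitted. $\square$

## 5 Conclusion

Under the assumptions of [1], square summability of the step size is exactly what an unconditional almost sure guarantee requires. Larger steps such as $1/\sqrt n$ remain valid once large jumps and escape to infinity are excluded. Both convergence statements follow from treating a window of mSGD as one inexact gradient step.

# Appendix

## A Useful lemmas

Assumptions 3.1 and 3.2 are in force throughout, and nothing here depends on Section 4. Besides the Borel–Cantelli lemma, we use two textbook facts. The first is the smoothness bound

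$$g(\theta+s)\le g(\theta)+\nabla g(\theta)^{\mathsf T}s+\tfrac c2\|s\|^2.$$

The second is Doob's pair of inequalities for a square-integrable martingale $M_i$ in $\mathbb R^N$:

$$P\Big(\max_{i\le n}\|M_i\|>\delta\Big)\le\delta^{-2}\,\mathbb E\|M_n\|^2,\qquad \mathbb E\max_{i\le n}\|M_i\|^2\le4\,\mathbb E\|M_n\|^2 .$$

Write $\mathcal F_n=\sigma(\xi_1,\dots,\xi_{n-1})$, $\sigma^2=M'+a'$, and

$$h_n=1+\|\nabla g(\theta_n)\|,\qquad j_n=\frac{\epsilon_n\|G_n\|}{h_n},\qquad r_n=\frac{\|v_n\|}{h_n},\qquad\gamma_n=\frac{\epsilon_n}{1-\alpha}.$$

Thus (C1) says that $j_n\to0$. Conditions 3 and 4 give

$$\mathbb E[\|G_n\|^2\mid\mathcal F_n]\le\sigma^2h_n^2,\qquad h_{n+1}\ge(1-cr_n)h_n.\tag{4}$$

Since $\gamma_n\to0$ and $\sum\gamma_n=\infty$, there are deterministic indices $2\le n_1<n_2<\cdots$ whose windows $I_k=\{n_k,\dots,n_{k+1}-1\}$ satisfy

$$\frac1{8c}\le t_k:=\sum_{i\in I_k}\gamma_i\le\frac1{4c}.$$

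Define the normalized noise and its largest partial sum in a window by

$$X_i=\frac{\gamma_i\,(G_i-\nabla g(\theta_i))}{\max\{h_i,\,2h_{n_k}\}}\quad(i\in I_k),\qquad S_k=\max_{n\in I_k}\Big\|\sum_{i=n_k}^{n}X_i\Big\| .$$

Then $X_i$ is $\mathcal F_{i+1}$-measurable, $\mathbb E[X_i\mid\mathcal F_i]=0$, and $\mathbb E[\|X_i\|^2\mid\mathcal F_i]\le\sigma^2\gamma_i^2$. Finally, put

$$y_k=g(\theta_{n_k}),\qquad d_k=\|\nabla g(\theta_{n_k})\|,\qquad w_k=2S_k+\frac4{1-\alpha}\max_{n_k-1\le i<n_{k+1}}r_i .$$

**Lemma A.1.** *If $j_n\to0$, then $r_n\to0$. If $\sum j_n^2<\infty$, then $\sum r_n^2<\infty$.*

**Lemma A.2.** *On almost every path with $j_n\to0$, we have $S_k\to0$.*

**Lemma A.3.** *If $w_k\le1/(64c)$, then*

$$y_{k+1}\le y_k-\frac{d_k^2}{32c}+32c\,w_k^2\tag{5}$$

*and*

$$\max_{n\in I_k}\|\nabla g(\theta_n)\|\le2d_k+2c\,w_k.\tag{6}$$

### A.1 Proof of Lemma A.1

Choose $\beta\in(\alpha,1)$ and $\rho>0$ with $\alpha<\beta(1-c\rho)$. Consider only indices large enough that $j_n\le(1-\beta)\rho$ from then on.

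If $r_n>\rho$, then $\epsilon_n\|G_n\|\le(1-\beta)\|v_n\|$, and (1) gives $\|v_n\|\le(\alpha/\beta)\|v_{n-1}\|$. This cannot continue forever, because $r_n\le\|v_n\|$. So $r_n\le\rho$ for some $n$. Then (1) and (4) give

$$r_{n+1}\le\frac{\alpha r_n}{1-c\rho}+j_{n+1}\le\beta r_n+j_{n+1}\le\rho .$$

By induction this holds at all later indices, and hence $r_n\to0$. By convexity, $r_{n+1}^2\le\beta r_n^2+j_{n+1}^2/(1-\beta)$. Summing proves the second assertion. $\square$

### A.2 Proof of Lemma A.2

Fix $\delta>0$ and a window $I_k$. Let $\tau_0=n_k$. Let $\tau_{l+1}$ be the first $n\in(\tau_l,n_{k+1}]$ with $\|\sum_{i=\tau_l}^{n-1}X_i\|>\delta$, or $\infty$ if there is none.

Apply Doob's inequality conditionally on each event $\{\tau_l=m\}\in\mathcal F_m$. Since $\sum_{i\in I_k}\gamma_i^2\le\gamma_{n_k}/(4c)$, we get

$$P(\tau_{l+1}<\infty)\le q_k\,P(\tau_l<\infty),\qquad q_k=\frac{\sigma^2\gamma_{n_k}}{4c\,\delta^2}.$$

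Thus $P(\tau_3<\infty)\le q_k^3$, which is summable in $k$ because $\sum\epsilon_n^3<\infty$. Almost surely, therefore, $\tau_3=\infty$ in all but finitely many windows.

In such a window, cut any partial sum at $\tau_1$ and $\tau_2$. There are at most two completed pieces, each of norm at most $\delta+\max_{i\in I_k}\|X_i\|$, and a remainder of norm at most $\delta$. Hence

$$S_k\le3\delta+2\max_{i\in I_k}\|X_i\|.$$

Since $\|X_i\|\le(j_i+\epsilon_i)/(1-\alpha)$, we obtain $\limsup S_k\le3\delta$ when $j_n\to0$. Now take $\delta=1,\frac12,\frac13,\dots$ $\square$

### A.3 Proof of Lemma A.3

Drop the index $k$ from $t_k,d_k,w_k$. Put $m=n_k$, $h=h_m=1+d$ and $R=\frac43(td+wh)$. From $ct\le1/4$ and $cw\le1/64$ we get

$$cR\le d+2cw\le h.\tag{7}$$

Also $cr_{m-1}\le cw\le1/2$, so $h_{m-1}\le2h$ by (4).

Summing (1) shows that momentum contributes only a boundary term:

$$\theta_n-\theta_m=-\sum_{i=m}^{n-1}\gamma_iG_i+\frac{\alpha}{1-\alpha}(v_{n-1}-v_{m-1}).\tag{8}$$

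We show by induction that $\|\theta_n-\theta_m\|\le R$ for $m\le n\le n_{k+1}$. The case $n=m$ is trivial. Suppose the bound holds at all $i$ with $m\le i<n$. For these $i$ we have $\|\nabla g(\theta_i)-\nabla g(\theta_m)\|\le cR$, so $h_i\le2h$ by (7). Consequently $\gamma_iG_i=\gamma_i\nabla g(\theta_i)+2hX_i$, and $\|v_{n-1}\|+\|v_{m-1}\|\le2h(r_{n-1}+r_{m-1})$. Now (8) gives

$$\Big\|\theta_n-\theta_m+\sum_{i=m}^{n-1}\gamma_i\nabla g(\theta_m)\Big\|\le tcR+wh\le\frac R4+wh.\tag{9}$$

So $\|\theta_n-\theta_m\|\le td+R/4+wh=R$, which completes the induction. Together with (7), this proves (6).

Let $s=\theta_{n_{k+1}}-\theta_m$. Since $w\le t/8$, inequality (9) at $n=n_{k+1}$ yields

$$\|s+t\nabla g(\theta_m)\|\le\frac{td}3+\frac43w(1+d)\le\frac{td}2+2w .$$

Using the smoothness bound and $c\le1/t$, we conclude that

$$y_{k+1}-y_k\le\nabla g(\theta_m)^{\mathsf T}s+\frac{\|s\|^2}{2t}=\frac{\|s+t\nabla g(\theta_m)\|^2-t^2d^2}{2t}\le-\frac{td^2}4+\frac{4w^2}t .$$

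This implies (5), because $t\ge1/(8c)$. $\square$

## B Proofs of Theorems 3.1(i) and 3.2 and Corollary 3.1

### B.1 Proof of Theorem 3.1(i)

By (4) and Doob's inequality,

$$\mathbb E\sum_n j_n^2\le\sigma^2\sum_n\epsilon_n^2<\infty,\qquad\mathbb E\sum_k S_k^2\le4\sigma^2\sum_n\gamma_n^2<\infty .$$

Each $r_i$ enters at most two of the $w_k$, so Lemma A.1 gives $\sum w_k^2<\infty$ almost surely. Summing (5) over large $k$ and using $y_k\ge0$ gives $\sum d_k^2<\infty$. Then (6) yields (2). $\square$

### B.2 Proof of Theorem 3.2

Fix a path that satisfies (C1) and (C2) and lies outside the null set of Lemma A.2. Lemmas A.1 and A.2 give $w_k\to0$, so (5) becomes

$$y_{k+1}-y_k\le-\frac{d_k^2}{32c}+o(1).\tag{10}$$

Since $y_k\ge0$, this forces $\liminf d_k=0$. By (C2), it follows that $\liminf y_k<\infty$.

Suppose that $\liminf y_k<\limsup y_k$. Choose $b$ strictly between them and outside the finite set $g(J)$. There are infinitely many $k$ with $y_k\le b<y_{k+1}$. Along these $k$ the left side of (10) is positive, so $d_k\to0$ and $y_{k+1}-y_k\to0$. In particular $y_k\to b$ along them. By (C2), the corresponding points $\theta_{n_k}$ have a cluster point. It lies in $J$ and has loss $b$, a contradiction.

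Thus $y_k$ has a finite limit. Now (10) gives $d_k\to0$, and (6) gives $\nabla g(\theta_n)\to0$. By (C2) the whole sequence is bounded. All its cluster points lie in $J$, so $\operatorname{dist}(\theta_n,J)\to0$. Finally, $\|\theta_{n+1}-\theta_n\|=r_nh_n\to0$.

Conversely, $\operatorname{dist}(\theta_n,J)\to0$ implies (C2), because $J$ is bounded. Also, $\theta_{n+1}-\theta_n\to0$ implies $\epsilon_nG_n=v_n-\alpha v_{n-1}\to0$, which gives (C1). $\square$

### B.3 Proof of Corollary 3.1

Condition (a) gives (C2) on every path. Condition (b) gives $\mathbb E\sum j_n^{2+\eta_0}\le K\sum\epsilon_n^{2+\eta_0}<\infty$, so (C1) holds almost surely. Theorem 3.2 now yields (2).

If the $\xi_n$ share a finitely supported law whose smallest atom has mass $\mu>0$, then condition 3 gives $\|\nabla g(\theta,\xi_n)\|^2\le\sigma^2(1+\|\nabla g(\theta)\|)^2/\mu$ almost surely. This implies (b). $\square$
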